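\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Round-by-Round Proof of the Bicriteria Guarantee for
Length-Bounded Paths Interdiction in Continuous Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Length-bounded Paths Interdiction in Continuous Domain (\texttt{cLPI})
asks for the least total impact on the nodes of a network that raises the
distance between given pairs to a threshold $T$. Nguyen and Thai obtained
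a logarithmic bicriteria approximation for it. Their central theorem
concerns an algorithm, \emph{Threshold Expansion}, which lengthens a set
$\cP$ of paths to $T(1-\varepsilon)$ while lowering an internal threshold
by a factor $1-\delta$ per round.

We give a shorter proof, which compares the algorithm with the optimum
only at the ends of rounds. For non-decreasing weight functions and a
large enough initial threshold (their condition suffices), it yields the
ratio $(1+\gamma\ln(|\cP|/\varepsilon))/(1-\delta)$, where
$\gamma=\delta/\ln\frac{1}{1-\delta}<1$. Their ratio has $1$ in place of
$\gamma$. An instance with a single path shows that neither the constant
term nor the coefficient of the logarithm can be lowered further. Their
guarantees for \texttt{cLPI} itself follow in a few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network can fail its users while staying connected: it is enough that
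every route between two hosts becomes too slow. Nguyen and Thai
\cite{NT20} measure resilience to such failures by the \texttt{cLPI}
problem. An impact $x_v\ge0$ gives node $v$ the weight $f_v(x_v)$, and the
goal is to push all target pairs to distance $T$ with minimum
$\sum_v x_v$. The functions $f_v$ are non-decreasing, but they need not be
concave or convex.

The main result of \cite{NT20} is that distance $T(1-\varepsilon)$ can be
reached within a factor $O(\ln(|\cF|/\varepsilon))$ of the optimum, where
$\cF$ is the set of initially short paths. The work lies in their
Theorem~2, which gives Threshold Expansion (\texttt{TE}) the ratio
\begin{equation}\label{eq:old}
\frac{1+\ln(|\cP|/\varepsilon)}{1-\delta}
\end{equation}
on a listed set $\cP$ of paths. (We write $\delta$ for their $\epsilon$.)

Their proof compares each step with the part of the optimum that is still
missing. This calls for an invariant valid at every moment, with cases
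according to when a node was last visited. It also calls for a chain of
vectors interpolating between two solutions, and for a product recurrence
solved by the AM--GM inequality.

We replace all three by one fact about a whole round: \emph{after a round
with threshold $M$, the open paths lack a total length of at most $M$
times the optimum, whatever happened earlier.} Applied to two consecutive
rounds, this bounds the missing length at both ends of a round. The costs
of the rounds then telescope.

\textbf{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:old}, for the
same algorithm and under the same condition on the initial threshold. The
whole argument is Lemmas~\ref{lem:cover} and~\ref{lem:round},
Theorem~\ref{thm:te} and Corollary~\ref{cor:te}.
\item The same argument proves termination and gives a smaller, tight
coefficient for the logarithm. It also needs less of the initial
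threshold, so that it applies to step functions.
\item We recover the other three guarantees of \cite{NT20} with explicit
constants. The one for Jump Start Greedy concerns, as it does there, runs
that return a solution.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:related} credits earlier work, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tb} contains the
main proof. Section~\ref{sec:cpl} passes from listed paths to
\texttt{cLPI}. Section~\ref{sec:tight} gives the tight instance, and
Section~\ref{sec:concl} concludes.

\section{Application and Related Work}\label{sec:related}

\subsection{\texttt{cLPI} in network performance assessment}

In the applications of \cite{NT20}, $f_v$ is the delay of a router under
load, or the negative logarithm of the probability that it forwards a
packet. A large optimum then means that the service is hard to degrade.
Earlier models allowed only deletions \cite{KCT18} or integer impacts
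\cite{NT19}. The latter correspond to step functions $f_v$, which is one
reason to allow jumps.

\subsection{Existing Algorithms and Analyses}

All algorithms below are those of \cite{NT20}. We also take from that
paper the observation that a maximal step leaves no profitable step at the
same node, the parameter $\sigma$, the shift by $\beta$ in
Theorem~\ref{thm:jsg}, and the counting in Section~\ref{sec:cpl}.

Bounding a greedy cost by a telescoping sum of logarithms is classical for
set cover \cite{Joh74,Chv79} and submodular cover \cite{Wol82}.
Lemma~\ref{lem:cover} is the form that Wolsey's covering inequality takes
here. Geometrically decreasing thresholds appear in \cite{CKW10,BV14}.
They give bicriteria covers for submodular set functions \cite{CC23} and
for lattice functions with diminishing returns \cite{SY15}. Those theorems
do not apply as stated to arbitrary non-decreasing $f_v$.

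The closest argument we know is that of Chakrabarti and Wirth
\cite[Sec.~2]{CW16} for unweighted set cover. They bound the number of
uncovered elements after each pass and charge every pass the same amount.
Lemma~\ref{lem:round} is a continuous counterpart of their bound, and our
tight instance is modelled on their Theorem~2.6. We instead charge a round
by the progress it makes, using the bound at both of its ends. This is
where $\gamma$ comes from. No outside result is used in our proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

Let $G=(V,E)$ be a directed graph with $n$ nodes. Fix $T>0$ and
non-decreasing functions $f_v:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$.
Vectors are non-negative, indexed by $V$, and compared entrywise. We write
$\norm{\bx}=\sum_v x_v$, and $\mathbf{1}$ for the all-ones vector. Paths
are simple, and the length of a path $p$ under $\bx$ is
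\[
d_{\bx}(p)=\min\Big\{T,\ \sum_{v\in p}f_v(x_v)\Big\}.
\]

\begin{definition}[\texttt{cLPI}]
Given a set $S$ of node pairs, minimize $\norm{\bx}$ subject to
$d_{\bx}(p)=T$ for every path $p$ that joins a pair in $S$.
\end{definition}

A vector is \emph{$\varepsilon$-feasible} if it gives all these paths
length at least $T(1-\varepsilon)$. Let $\cF$ consist of those among them
with $d_{\mathbf{0}}(p)<T$. We assume throughout that the instance is
feasible, that $\cF\neq\emptyset$, and that $\varepsilon,\delta\in(0,1)$.

\subsection{General model of the solutions}

The framework of \cite{NT20} has two parts. A \emph{Critical Path Listing}
(\texttt{CPL}) oracle selects a non-empty set $\cP\subseteq\cF$ and a base
vector $\bx$. A \emph{Threshold Blocking} (\texttt{TB}) oracle then
returns $\bs$ with $d_{\bx+\bs}(p)\ge T(1-\varepsilon)$ for all $p\in\cP$.

We compare $\bs$ with an arbitrary \emph{blocking vector} $\bs^*$, meaning
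one with $d_{\bx+\bs^*}(p)=T$ for all $p\in\cP$. In particular, $\bs^*$
may be optimal. As in \cite{NT20}, maximizations in one variable are exact
queries, and their running time is not considered.

\section{Threshold Blocking Oracle}\label{sec:tb}

Both \texttt{TB} algorithms start with $\bs=\mathbf{0}$ and with the set
$\cQ=\cP$ of \emph{open} paths. A step raises one entry of $\bs$ and then
deletes from $\cQ$ all paths of length at least $T(1-\varepsilon)$. The
run ends when $\cQ$ is empty.

For the current vector $\bw=\bx+\bs$, define the \emph{deficits}
\[
g(p)=T-d_{\bw}(p),\qquad D=\sum_{p\in\cQ}g(p).
\]
They never increase. The initial value of $D$ is $D_0\le|\cP|T$, and
$D>\varepsilon T$ after every step but the last.

The \emph{gain} $r_v(z)$ is the total length that the open paths would
acquire if $w_v$ were raised by $z$:
\begin{equation}\label{eq:gain}
r_v(z)=\sum_{p\in\cQ:\,v\in p}
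\min\big\{g(p),\ f_v(w_v+z)-f_v(w_v)\big\}.
\end{equation}
Taking that step lowers $D$ by at least $r_v(z)$.

\begin{lemma}\label{lem:cover}
At any moment, $D\le\sum_{v}r_v(y_v)$ for every $\by\ge\bs^*$.
\end{lemma}

\begin{proof}
Let $p\in\cQ$. Since $\bw+\by\ge\bx+\bs^*$, the non-negative numbers
$f_v(w_v+y_v)-f_v(w_v)$, $v\in p$, add up to at least $g(p)$. They still
do so after each is capped at $g(p)$. Sum over $p\in\cQ$ and use
\eqref{eq:gain}.
\end{proof}

\subsection{Threshold Expansion}

In round $j$, \texttt{TE} visits each node once and adds the largest
amount that gains at least $M_j$ per unit of impact
(Alg.~\ref{alg:te}). This largest amount exists. The set in
line~\ref{line:max} contains $0$ and is bounded by $D/M_j$, and it
contains its supremum because $r_v$ is non-decreasing.

\begin{algorithm}[t]
\caption{Threshold Expansion \cite{NT20}}\label{alg:te}
\textbf{Input} $\{f_v\}_v,\ \cP,\ T,\ \bx,\ \varepsilon,\ \delta,\ M_1>0$
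\begin{algorithmic}[1]
\State $\bs\gets\mathbf{0}$, $\cQ\gets\cP$
\For{$j=1,2,\dots$}
  \For{each $v\in V$, in a fixed order}
    \State $\hat z\gets\max\{z\ge0: r_v(z)\ge M_jz\}$\label{line:max}
    \State $s_v\gets s_v+\hat z$
    \State $\cQ\gets\{p\in\cQ: d_{\bx+\bs}(p)<T(1-\varepsilon)\}$
    \If{$\cQ=\emptyset$} \Return $\bs$ \EndIf
  \EndFor
  \State $M_{j+1}\gets(1-\delta)M_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $D_j$ be the value of $D$ at the end of round $j$.

\begin{lemma}\label{lem:round}
If round $j$ visits all nodes, then $D_j\le M_j\norm{\bs^*}$.
\end{lemma}

\begin{proof}
Just after $\hat z$ is added to $v$, we have $r_v(z)\le M_jz$ for all
$z\ge0$. Otherwise the larger amount $\hat z+z$ would have passed the test
in line~\ref{line:max}, since consecutive gains add up. For the rest of
the round $w_v$ is fixed, while $\cQ$ and the deficits only shrink. By
\eqref{eq:gain}, $r_v(z)$ cannot grow. So the round ends with
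$r_v(s_v^*)\le M_js_v^*$ for every $v$, and Lemma~\ref{lem:cover} with
$\by=\bs^*$ gives the claim.
\end{proof}

Put
\[
\gamma=\int_0^1(1-\delta)^t\,dt=\frac{\delta}{\ln\frac1{1-\delta}}<1 .
\]

\begin{theorem}\label{thm:te}
Let $\bs^*$ be a blocking vector and let
$K=\max\{\norm{\bs^*}/(1-\delta),\ D_0/M_1\}$. Then \texttt{TE}
terminates, and
\[
\norm{\bs}\le K\big(1+\gamma\ln(|\cP|/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
Let $a_j=D_{j-1}/M_j$ and $b_j=D_j/M_j$. Each unit of impact in round $j$
lowers $D$ by at least $M_j$, so the round costs at most $a_j-b_j$. By
Lemma~\ref{lem:round}, $b_j\le(1-\delta)K$ in every round that is followed
by another. Since $a_1\le K$ and $a_{j+1}=b_j/(1-\delta)$, we have
$a_j\le K$ in every round.

A round $j\ge2$ starts only if $\varepsilon T<D_{j-1}\le KM_j$. As
$M_j\to0$, there is a last round $L$, and it costs at most $a_L\le K$. A
round $j<L$ costs at most
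\[
a_j-b_j=\ln\frac{a_j}{b_j}\int_0^1a_j^{1-t}\,b_j^{\,t}\,dt
\ \le\ \gamma K\ln\frac{D_{j-1}}{D_j}.
\]
If $L>1$, these logarithms add up to $\ln(D_0/D_{L-1})$, which is at most
$\ln(|\cP|T/(\varepsilon T))$.
\end{proof}

Nguyen and Thai assume that, for the gains computed with $\cQ=\cP$,
\begin{equation}\label{eq:cond}
r_v(z)\le M_1z\quad\text{for all }\bw\ge\bx,\ v\in V,\ z\ge0 .
\end{equation}
The following contains their Theorem~2.

\begin{corollary}\label{cor:te}
If \eqref{eq:cond} holds, or merely $D_0\le M_1\norm{\bs^*}$, then
\[
\norm{\bs}\le\frac{1+\gamma\ln(|\cP|/\varepsilon)}{1-\delta}\norm{\bs^*}
\le\frac{1+\ln(|\cP|/\varepsilon)}{1-\delta}\norm{\bs^*}.
\]
\end{corollary}

\begin{proof}
Under \eqref{eq:cond}, Lemma~\ref{lem:cover} at the start of the run gives
$D_0\le M_1\norm{\bs^*}$. So in both cases $K=\norm{\bs^*}/(1-\delta)$.
\end{proof}

For step functions there is in general no finite $M_1$ satisfying
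\eqref{eq:cond}, but the weaker condition is easy to meet. Take $\sigma>0$
with $d_{\bx+\sigma\mathbf{1}}(p)<T$ for some $p\in\cP$. Every blocking
vector has an entry above $\sigma$, so $\norm{\bs^*}>\sigma$, and
$M_1=|\cP|T/\sigma$ will do. Repeated halving finds such a $\sigma$
whenever the infimum of $\norm{\bs^*}$ is positive, because it is enough
that $n\sigma$ be below this infimum.

\subsection{Jump Start Greedy}

The second algorithm, \texttt{JSG}, has a parameter $\beta>0$. Each node
$v$ proposes a maximizer of $r_v(z)/z$ over $z>0$. If there is none, it
proposes a maximizer over $z\ge\beta$. The proposal $\hat z$ with the best
ratio $\mu$ is carried out. We use only that
\begin{equation}\label{eq:jsg}
r_u(z)\le\mu z\quad\text{for all }u\in V,\ z\ge\beta .
\end{equation}

\begin{theorem}\label{thm:jsg}
Let $\bs^*$ be a blocking vector and $D_0>0$. If \texttt{JSG} returns
$\bs$, then
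\[
\norm{\bs}\le\big(\norm{\bs^*}+n\beta\big)
\big(1+\ln(|\cP|/\varepsilon)\big).
\]
\end{theorem}

\begin{proof}
Let $K=\norm{\bs^*}+n\beta$, and consider a step that lowers the deficit
from $D>0$ to $D'$. Lemma~\ref{lem:cover} with
$\by=\bs^*+\beta\mathbf{1}$ and \eqref{eq:jsg} give $D\le\mu K$. Hence
\[
\hat z\le(D-D')/\mu\le K(1-D'/D).
\]
This is at most $K$ for the last step and at most $K\ln(D/D')$ for the
others. The logarithms add up to at most $\ln(|\cP|/\varepsilon)$, as
before.
\end{proof}

With $\beta=O(\norm{\bs^*}/n)$ this is Theorem~3 of \cite{NT20}. Here and
below, their $O(\cdot)$ notation absorbs the additive $1$, as it may for
$\varepsilon\le1/2$.

\section{Critical Path Listing Oracle}\label{sec:cpl}

Say that a \texttt{TB} oracle has \emph{factor $\rho$} if each call
returns $\bs$ with
$\norm{\bs}\le\rho(1+\ln(|\cP|/\varepsilon))\norm{\bs^*}$ for every
blocking vector $\bs^*$. Thus \texttt{TE} has factor $1/(1-\delta)$ if
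each call satisfies \eqref{eq:cond} or uses $M_1=|\cP|T/\sigma$. Likewise
\texttt{JSG} with $\beta=\sigma/n$ has factor $2$, provided its calls
return.

Both \texttt{CPL} algorithms start from $\bx=\mathbf{0}$ and iterate until
$\bx$ is $\varepsilon$-feasible. An iteration lists, among $k\ge1$
shortest paths for each pair in $S$, those shorter than
$T(1-\varepsilon)$. This list is a non-empty subset of $\cF$. Let $\bx^*$
be an optimal, or any feasible, solution of \texttt{cLPI}. By
monotonicity, $\bx^*$ is a blocking vector in every call to \texttt{TB}.

\subsection{Incremental Interdiction}

This algorithm calls \texttt{TB} on the new list with the current $\bx$ as
base, and adds the answer to $\bx$.

\begin{theorem}
With a \texttt{TB} oracle of factor $\rho$, Incremental Interdiction stops
after some number $t\le|\cF|$ of iterations with an $\varepsilon$-feasible
$\bx$. If $t\ge1$, then
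\[
\norm{\bx}\le\rho\,t\Big(1+\ln\frac{|\cF|}{t\varepsilon}\Big)\norm{\bx^*}.
\]
\end{theorem}

\begin{proof}
A listed path reaches length $T(1-\varepsilon)$ and never becomes shorter.
So the lists $\cP_1,\cP_2,\dots$ are disjoint, which gives $t\le|\cF|$ and
$\sum_i|\cP_i|\le|\cF|$. Add the bounds of the $t$ calls and use the
concavity of $\ln$.
\end{proof}

\subsection{Full Set Interdiction}

This algorithm keeps the union $\cP$ of all lists so far. It calls
\texttt{TB} on $\cP$ with base $\mathbf{0}$, and replaces $\bx$ by the
answer.

\begin{theorem}
With a \texttt{TB} oracle of factor $\rho$, Full Set Interdiction stops
with an $\varepsilon$-feasible $\bx$ such that
\[
\norm{\bx}\le\rho\big(1+\ln(|\cF|/\varepsilon)\big)\norm{\bx^*}.
\]
\end{theorem}

\begin{proof}
After a call, no path of $\cP$ is shorter than $T(1-\varepsilon)$. Hence
each iteration enlarges $\cP\subseteq\cF$, and the algorithm stops. Its
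output is $\mathbf{0}$ or the answer to the last call, in which
$|\cP|\le|\cF|$.
\end{proof}

These are Theorems~4 and~5 of \cite{NT20}.

\section{Worst-Case Analysis}\label{sec:tight}

The proofs of the guarantees are now complete. We add an instance showing
that the round-by-round estimate loses nothing.

\begin{theorem}\label{thm:tight}
Let $m\ge0$ be an integer, $\eta>0$ and $0<\varepsilon<(1-\delta)^m$.
There is an instance with one path, continuous piecewise linear weights
and $M_1$ satisfying \eqref{eq:cond}, on which the ratio of \texttt{TE} is
at least
\[
\frac{1+m\delta}{(1-\delta)(1+\eta)} .
\]
\end{theorem}

\begin{proof}
Let $\theta=1-\delta$, $T=1$ and $\bx=\mathbf{0}$. The path is
$v_1,\dots,v_{m+1},u$, and its nodes are visited in this order. Set
\begin{align*}
f_{v_i}(z)&=\min\{\theta^iz,\ h_i\},\\
f_u(z)&=\min\{1,\ \max\{z-1,0\}/\eta\},
\end{align*}
where $h_i=\delta\theta^{i-1}$ for $i\le m$ and $h_{m+1}=\theta^m$. Impact
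$1+\eta$ on $u$ blocks the path. Let $M_1$ be an integer power of $\theta$
with $M_1\ge\max\{1,1/\eta\}$. It bounds all slopes, so \eqref{eq:cond}
holds.

Consider a round with threshold $M$. Node $v_i$ receives nothing if
$M>\theta^i$ or if its weight is already $h_i$. Node $u$ receives nothing
if $D\le M$ at its visit, because its gain is $0$ for $z\le1$ and at most
$M<Mz$ for $z>1$. So the rounds with $M\ge1$ add nothing.

By induction on $i=1,\dots,m+1$, the round with $M=\theta^i$ starts with
$D=\theta^{i-1}\ge h_i$ and adds $h_i/\theta^i$ to $v_i$. For $i\le m$
this costs $\delta/\theta$ and leaves $D=\theta^i=M>\varepsilon$, so the
path stays open and no other node receives anything. For $i=m+1$ it costs
$1/\theta$ and ends the run. Hence $\norm{\bs}=(1+m\delta)/\theta$.
\end{proof}

As $\eta\to0$ and $\varepsilon\uparrow(1-\delta)^m$, we have
$\gamma\ln(1/\varepsilon)\to m\delta$, so this ratio meets the first bound
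of Corollary~\ref{cor:te}. Taking $m=0$ and $m\to\infty$ shows that any
guarantee $A+B\ln(|\cP|/\varepsilon)$ for \texttt{TE} that holds for all
$\varepsilon\in(0,1)$ has $A\ge1/(1-\delta)$ and
$B\ge\gamma/(1-\delta)$.

\section{Conclusion}\label{sec:concl}

The guarantee of Threshold Expansion follows from one bound on the deficit
that a round leaves behind, and this bound also gives the tight constants.
We have not addressed the cost of the one-variable queries, the number of
paths that must be listed, or the termination of Jump Start Greedy for
general weight functions.

\end{document}
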